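\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\title{Updating pencil inverse eigenvalue problems:\\ a short proof by triangular factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recurrence coefficients of discrete orthogonal rational functions form a Hessenberg pencil that solves an inverse eigenvalue problem.
Van Buggenhout, Van Barel and Vandebril showed that $2m$ plane rotations add a node, a weight and a pole to a solution of size $m$.
A short proof of this theorem is given in the same setting: distinct nodes, nonzero weights, poles different from the nodes and a regular pencil.
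The proof consists of one division by a linear polynomial and two QR factorizations, and it gives every rotation in closed form.
The same argument proves the companion theorem for tridiagonal pencils, provided that $2m$ explicit pivots are nonzero.
This condition holds exactly when the enlarged tridiagonal problem has a solution.
All results concern exact arithmetic.
\end{abstract}

\section{Introduction}
Orthogonal rational functions with prescribed poles are a natural basis for rational least squares approximation.
For a discrete inner product, their recurrence coefficients are found by solving a structured inverse eigenvalue problem (IEP).
Such a problem can be solved by updating, that is, by inserting the nodes one at a time.
For polynomials this goes back to Rutishauser \cite{Ru63} and Gragg and Harrod \cite{GrHa84}.
A rational version with semiseparable-plus-diagonal matrices appears in \cite{VBFaGeMa05}.

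Van Buggenhout, Van Barel and Vandebril \cite{VVV} work with matrix pencils.
Their main theorem \cite[Theorem 4.1]{VVV} states that a Hessenberg pencil of size $m$ can be updated by $2m$ plane rotations in prescribed planes.
A companion result \cite[Theorem 4.6]{VVV} updates the tridiagonal pencil of biorthogonal rational functions by elementary eliminations, assuming that no breakdown occurs.

The proofs known to us all chase fill-in.
A first rotation installs the new weight and destroys the Hessenberg structure.
An induction then restores the structure through a sequence of $2\times2$ pencil problems.
Each step has to create a zero in both matrices, retain a pole and leave the next step possible.
A separate argument installs the new pole.
The extensions to Sobolev inner products \cite{FaVVV25} and to vector-valued functions \cite[Theorem 3.4]{Ve26} keep this scheme, and the latter obtains the $2\times2$ step from Van Dooren's eigenvalue swapping \cite{VD81}.

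The proof given here imposes the structure first and orthogonality afterwards.
One block identity produces a Hessenberg pencil with all the required nodes and poles, in a basis that starts with the new weight vector but is not orthonormal.
Two QR factorizations then make the transformations unitary.
They change the pencil by upper triangular factors only, so the structure and the poles are unaffected.
No intermediate pencils or $2\times2$ pencil problems occur, and zero, infinite and repeated poles need no separate treatment.

Several ingredients are classical.
The effect of a new mass point is described by the values of the old orthogonal functions at that point, as in Uvarov's formulas \cite{Uv69}.
Triangular changes of basis are used to modify Jacobi matrices in \cite{KaGo83,ElGoKa91}.
Lemmas \ref{lem:rot} and \ref{lem:elim} are forms of the rank-one modification of the Cholesky and LR factorizations \cite{GiGoMuSa74,Be65}, whose relation to updating is already noted in \cite{VVV}.
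The invariance of poles under triangular factors and the rational implicit Q theorem can be found in \cite{BeGu15,CaMeVa19}.
Closest in spirit are the eigenvector methods for the reverse task of removing a known eigenvalue \cite{MaVD18,MaVBVaVD24,VVV23}, which also read their rotations from a vector computed beforehand.
The contribution of this paper is the reduction of both updating theorems to the identity in Lemma \ref{lem:border}, together with the resulting description of breakdown.
None of the cited results is assumed in the proofs.

Section \ref{sec:problem} defines the two inverse eigenvalue problems.
The main theorem is proved in Section \ref{sec:hess}.
Section \ref{sec:tri} applies the same argument to tridiagonal pencils, and Section \ref{sec:unique} shows that the pivot condition used there cannot be weakened.

\section{Problem definition and notation}\label{sec:problem}
Throughout, the nodes $z_i\in\mathbb{C}$ are distinct and the weights $v_i,w_i\in\mathbb{C}$ are nonzero.
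The poles $\xi_i$ and $\bar\psi_i$ belong to $\overline{\mathbb{C}}=\mathbb{C}\cup\{\infty\}$ and differ from all nodes.
This is the setting of \cite{VVV}, and it applies to the added data as well.
We write $Z=\operatorname{diag}(z_1,\dots,z_m)$ and collect the weights in vectors $v,w\in\mathbb{C}^m$.
The canonical unit vectors are $e_i$, and $\mathcal{E}_i=\operatorname{span}\{e_1,\dots,e_i\}$.

\subsection{Hessenberg pencils}
A pencil $(H,K)$ is identified with the matrix polynomial $F(z)=H-zK$, whose entries are denoted by $f_{i,j}(z)$.
Let $\ell_\xi(z)=\xi-z$ for $\xi\in\mathbb{C}$, and let $\ell_\infty(z)=1$.

\begin{definition}[Hessenberg pencil and poles]
The pencil $F$ is \emph{Hessenberg} if $f_{i,j}=0$ for $i>j+1$.
It has the \emph{pole $\xi$ in position $i$} if $f_{i+1,i}$ is a nonzero constant multiple of $\ell_\xi$.
Equivalently, $h_{i+1,i}$ and $k_{i+1,i}$ are not both zero and their ratio is $\xi$.
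\end{definition}

If $F$ is Hessenberg and $U,\dot U$ are nonsingular upper triangular matrices, then $UF\dot U$ is Hessenberg and
\begin{equation}\label{eq:invariance}
(UF\dot U)_{i+1,i}=u_{i+1,i+1}\,f_{i+1,i}\,\dot u_{i,i}.
\end{equation}
Hence $UF\dot U$ has the same poles as $F$, in the same positions.

\subsection{Inverse eigenvalue problems}
The first problem corresponds to orthogonal and the second to biorthogonal rational functions.

\begin{problem}[Hessenberg pencil IEP]\label{prob:H}
Given $Z$, $v$ and $\xi_1,\dots,\xi_{m-1}$, find a unitary matrix $Q$ and a Hessenberg pencil $F(z)=H-zK$ of size $m$, with $K$ nonsingular, such that
\[
Q^HZQK=H,\qquad Qe_1=v/\Vert v\Vert,
\]
and $F$ has the pole $\xi_i$ in position $i$ for $1\le i\le m-1$.
\end{problem}

\begin{problem}[Tridiagonal pencil IEP]\label{prob:T}
Given $Z$, $v$, $w$, $\xi_1,\dots,\xi_{m-1}$ and $\psi_1,\dots,\psi_{m-2}$, find matrices $V,W$ and a tridiagonal pencil $F(z)=T-zS$, all of size $m$ and with $S$ nonsingular, such that
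\[
W^HV=I,\qquad W^HZVS=T,\qquad Ve_1=v/\nu,\qquad We_1=w/\eta
\]
for some nonzero $\nu,\eta$.
In addition, $F$ must have the pole $\xi_i$ in position $i$ for $1\le i\le m-1$, and $F^\top$ the pole $\bar\psi_{i-1}$ in position $i$ for $2\le i\le m-1$.\footnote{The poles $\xi_i$ are placed on the subdiagonal, as in the updating proofs and the experiments of \cite{VVV}. The statement of Problem 2.6 there interchanges the two off-diagonals.}
\end{problem}

The normalization $w^Hv=\bar\eta\nu$ follows from $W^HV=I$.
The nonsingularity of $K$ and $S$ says that the pencil is regular, so that its spectrum is the set of nodes.
With $V=W=Q$ and $S=K$ in the first problem, both pencils satisfy
\begin{equation}\label{eq:F}
F(z)=W^H(Z-zI)VS.
\end{equation}
Thus $F(z)$ is nonsingular whenever $z$ is not a node.
This includes $z=\infty$ if $F(\infty)$ is read as $S$.

\section{Updating theorems}
The \emph{enlarged problem} is the problem of size $m+1$ obtained by adding the node $\lambda:=z_{m+1}$, the weight $v_{m+1}$ and the pole $\xi_m$.
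In the tridiagonal case $w_{m+1}$ is added as well, and so is $\psi_{m-1}$ if $m\ge2$.
The enlarged data are denoted by $\widetilde Z,\tilde v,\tilde w$.
For an arbitrary $\kappa\neq0$, a solution of size $m$ is embedded as
\[
\widehat Q=Q\oplus1,\qquad \widehat H=H\oplus\kappa\lambda,\qquad \widehat K=K\oplus\kappa,
\]
and $\widehat V,\widehat W,\widehat T,\widehat S$ are defined in the same way.
In both cases the embedded pencil is
\[
\widehat F(z)=F(z)\oplus\kappa(\lambda-z).
\]

The conditions $\kappa\ne0$ and $\det K\ne0$ (or $\det S\neq0$) are implicit in \cite{VVV}, and no update exists without them.
Indeed, an updated pencil has a nonzero subdiagonal at every node, so the equivalent pencil $\widehat F$ has rank at least $m$ there.
At $z=\lambda$ this forces $K$ (or $S$) to be nonsingular, and at $z=z_1$ it forces $\kappa\ne0$.

All transformations below are derived from matrices of the form
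\[
G(y):=\begin{bmatrix}I_m&0\\ y^\top&1\end{bmatrix},\qquad y\in\mathbb{C}^m,
\]
which satisfy $G(y)^{-1}=G(-y)$.

\subsection{Updating a Hessenberg pencil}\label{sec:hess}
For $1\le i\le m$, let $\mathfrak{P}_i$ be the class of \emph{plane rotations} that differ from $I_{m+1}$ only in the submatrix on rows and columns $i$ and $m+1$, which equals
\[
\begin{bmatrix}\bar a&-\bar b\\ b&a\end{bmatrix},\qquad |a|^2+|b|^2=1.
\]
This class is closed under conjugate transposition.
The main theorem is the following.

\begin{theorem}[{\cite[Theorem 4.1]{VVV}}]\label{thm:H}
Let the data be as in Section \ref{sec:problem} and let $Q,(H,K)$ solve Problem \ref{prob:H}.
Then there are $P_i,\dot P_i\in\mathfrak{P}_i$, $1\le i\le m$, such that, with $P=P_m\cdots P_1$ and $\dot P=\dot P_1\cdots\dot P_m$, the matrices
\[
\widetilde H=P\widehat H\dot P,\qquad \widetilde K=P\widehat K\dot P,\qquad \widetilde Q=\widehat QP^H
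\]
solve the enlarged problem.
\end{theorem}

Lemma \ref{lem:border} supplies the structure and the poles.
Lemma \ref{lem:rot} is the Givens QR factorization of $G(y)$.

\begin{lemma}\label{lem:border}
Let $F$ be a Hessenberg pencil of size $m$ with $F(\lambda)$ nonsingular, and let $\xi\in\overline{\mathbb{C}}\setminus\{\lambda\}$.
Suppose that $y\ne0$ and that the first $m-1$ entries of $y^\top F(\lambda)$ vanish.
Then there are $x\in\mathbb{C}^m$ and $\rho\neq0$ with
\begin{equation}\label{eq:division}
y^\top F(z)=\kappa(\lambda-z)\,x^\top+\rho\,\ell_\xi(z)\,e_m^\top .
\end{equation}
Consequently
\begin{equation}\label{eq:border}
G(y)^{-1}\widehat F(z)\,G(x)=\begin{bmatrix}F(z)&0\\ -\rho\,\ell_\xi(z)\,e_m^\top&\kappa(\lambda-z)\end{bmatrix}
\end{equation}
is a Hessenberg pencil that keeps the poles of $F$ and has the pole $\xi$ in position $m$.
\end{lemma}
\begin{proof}
Since $y^\top F(\lambda)\ne0$ and $\ell_\xi(\lambda)\ne0$, we can write $y^\top F(\lambda)=\rho\,\ell_\xi(\lambda)e_m^\top$ with $\rho\ne0$.
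The row $y^\top F(z)-\rho\,\ell_\xi(z)e_m^\top$ has degree at most one and vanishes at $\lambda$, which gives \eqref{eq:division}.
The lower left block of the product in \eqref{eq:border} is $\kappa(\lambda-z)x^\top-y^\top F(z)$, and its other blocks are those of $\widehat F$.
\end{proof}

\begin{lemma}\label{lem:rot}
For every $y\in\mathbb{C}^m$ there are $P_i\in\mathfrak{P}_i$ such that $P_m\cdots P_1G(y)$ is upper triangular with positive diagonal.
\end{lemma}
\begin{proof}
Let $\sigma_i=(1+|y_1|^2+\dots+|y_i|^2)^{1/2}$, and give $P_i$ the parameters
\begin{equation}\label{eq:parameters}
a=\sigma_{i-1}/\sigma_i,\qquad b=-y_i/\sigma_i .
\end{equation}
Just before $P_i$ is applied, row $i$ is $e_i^\top$ and the last row is $(0,\dots,0,y_i,\dots,y_m,1)/\sigma_{i-1}$.
The rotation turns the last row into $(0,\dots,0,y_{i+1},\dots,y_m,1)/\sigma_i$.
Row $i$ keeps its $i-1$ leading zeros and receives the diagonal entry $\sigma_i/\sigma_{i-1}$.
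\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
The matrix $F(\lambda)$ is nonsingular by \eqref{eq:F}, and its subdiagonal entries are nonzero because $\lambda$ is not a pole.
Put $y_1=v_{m+1}/\Vert v\Vert$ and solve $y^\top F(\lambda)e_i=0$ for $y_{i+1}$, successively for $i=1,\dots,m-1$.
Lemma \ref{lem:border} with $\xi=\xi_m$ gives a vector $x$ such that
\[
B:=G(y)^{-1}\widehat F\,G(x)
\]
is Hessenberg with poles $\xi_1,\dots,\xi_m$.

Apply Lemma \ref{lem:rot} to $y$ and to $x$.
This gives products $P$ and $\dot P$ of the required form for which $U=PG(y)$ and $\dot U=\dot P^HG(x)$ are upper triangular with positive diagonal.
By \eqref{eq:invariance}, the pencil
\[
\widetilde H-z\widetilde K=P\widehat F(z)\dot P=U\,B(z)\,\dot U^{-1}
\]
is Hessenberg with poles $\xi_1,\dots,\xi_m$.

The matrix $\widetilde Q=\widehat QP^H=\widehat Q\,G(y)U^{-1}$ is unitary.
Its first column is a positive multiple of $\widehat Q(e_1+y_1e_{m+1})=\tilde v/\Vert v\Vert$, so it equals $\tilde v/\Vert\tilde v\Vert$.
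Finally, $\widetilde K$ is nonsingular and $\widetilde Q^H\widetilde Z\widetilde Q\widetilde K=P\widehat Q^H\widetilde Z\widehat Q\widehat K\dot P=\widetilde H$.
\end{proof}

This completes the proof of the main theorem.
The equations for $y$ are the recurrence relations of the orthonormal rational functions $r_0,\dots,r_{m-1}$ of the original problem, so $y_i=v_{m+1}r_{i-1}(\lambda)$.
Formula \eqref{eq:parameters} expresses $P_i$ in these values.
With $x$ in place of $y$ it gives $\dot P_i^H$.

\subsection{Updating a tridiagonal pencil}\label{sec:tri}
A pencil is tridiagonal when both it and its transpose are Hessenberg, so Lemma \ref{lem:border} is now used twice.
Rotations are replaced by \emph{eliminators}, which form the classes
\[
\mathfrak{L}_i=\{I+a\,e_{m+1}e_i^\top: a\in\mathbb{C}\},\qquad
\mathfrak{R}_i=\{I+b\,e_ie_{m+1}^\top: b\in\mathbb{C}\},\qquad 1\le i\le m.
\]
The number $a$ or $b$ is the parameter of the eliminator.

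\begin{theorem}\label{thm:T}
Let the data be as in Section \ref{sec:problem} and let $V,W,(T,S)$ solve Problem \ref{prob:T}.
The following statements are equivalent.
\begin{enumerate}
\item[(a)] No breakdown occurs, in the sense that the $2m$ pivots \eqref{eq:pivots} below are nonzero.
\item[(b)] There are eliminators $L_i,\dot L_i\in\mathfrak{L}_i$, $R_i,\dot R_i\in\mathfrak{R}_i$ and a nonsingular matrix $C$ such that, with
\[
X=(R_m\dot L_m)\cdots(R_1\dot L_1),\qquad \dot X=CL_1(\dot R_2L_2)\cdots(\dot R_mL_m),
\]
the enlarged problem is solved by
\[
\widetilde T=X\widehat T\dot X,\qquad \widetilde S=X\widehat S\dot X,\qquad \widetilde V=\widehat VX^{-1},\qquad \widetilde W=\widehat WX^H.
\]
\item[(c)] The enlarged problem has a solution.
\end{enumerate}
In (b) one can take $C=I+c\,e_1e_2^\top$ for some $c\in\mathbb{C}$ if $t_{1,1}\ne\lambda s_{1,1}$, and $C\in\mathfrak{R}_1$ otherwise.
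\end{theorem}

Statement (b) is the conclusion of \cite[Theorem 4.6]{VVV}, with the diagonal matrix $D$ of that theorem equal to $I$.\footnote{In the formula for $\widetilde V$ printed there, $\dot L_1$ has to be read as $\dot L_1^{-1}$, as biorthogonality requires.}
The hypothesis there is that the elimination can be carried to its end, in which case (c) holds.
The implication (a)$\Rightarrow$(b) is the updating theorem and is proved in this section.
The implication (b)$\Rightarrow$(c) is trivial, and (c)$\Rightarrow$(a) is proved in Section \ref{sec:unique}.

We start with an observation on the first row.
For any solution of size at least two, \eqref{eq:F} gives $e_1^\top F(z)=\bar\eta^{-1}(w^HZ-zw^H)VS$.
The rows $w^HZ$ and $w^H$ are linearly independent, because the nodes are distinct and the weights are nonzero.
Since $F$ is tridiagonal, it follows that
\begin{equation}\label{eq:firstrow}
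\operatorname{span}\{F(z)^\top e_1: z\in\mathbb{C}\}=\mathcal{E}_2 .
\end{equation}
In other words, $f_{1,1}$ and $f_{1,2}$ form a basis of the polynomials of degree at most one.

If $m\ge2$ and $f_{1,1}(\lambda)\ne0$, let $C_0=I+c\,e_1e_2^\top$ with $c=-f_{1,2}(\lambda)/f_{1,1}(\lambda)$.
Otherwise let $C_0=I$.
Passing from $\widehat F$ to $\widehat FC_0$ changes only the entries $(1,2)$ and $(2,2)$ of $F$, and the result still solves Problem \ref{prob:T} with the same $V,W$.
From now on $F,\widehat F,\widehat T,\widehat S$ refer to this normalized solution.
For $m\ge2$, exactly one of $f_{1,1}(\lambda)$ and $f_{1,2}(\lambda)$ is then zero.

\begin{lemma}\label{lem:vectors}
There are $x,y,p,q\in\mathbb{C}^m$, with $y_1=v_{m+1}/\nu$ and $\bar p_1=w_{m+1}/\eta$, such that
\[
B=G(y)^{-1}\widehat F\,G(x)\qquad\text{and}\qquad \dot B=G(q)^{-1}\widehat F^\top G(p)
\]
are Hessenberg pencils with the poles that the enlarged problem prescribes for the pencil and for its transpose, respectively.
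If $f_{1,1}(\lambda)\neq0$, then $q_1=0$.
Otherwise $m\geq2$ and $q_2=0$.
\end{lemma}
\begin{proof}
The vectors $y$ and $x$ are constructed as in the proof of Theorem \ref{thm:H}, starting from the stated $y_1$.
If $m=1$, then $f_{1,1}(\lambda)\ne0$ and no pole is prescribed for $\dot B$, so we take $q=0$.

Let $m\ge2$.
By \eqref{eq:firstrow} there are unique $q_1,q_2$, not both zero, with
\begin{equation}\label{eq:q}
f_{1,1}(z)q_1+f_{1,2}(z)q_2=\kappa(\lambda-z)\,\bar w_{m+1}/\bar\eta .
\end{equation}
Setting $z=\lambda$ gives $e_1^\top F(\lambda)q=0$, and with it the claims about $q_1$ and $q_2$.
For $i=2,\dots,m-1$ solve $e_i^\top F(\lambda)q=0$ for $q_{i+1}$, which is possible because $\lambda\ne\bar\psi_{i-1}$.
Lemma \ref{lem:border}, applied to $F^\top$, $q$ and the pole $\bar\psi_{m-1}$, now gives $p$.
Comparing the first entry of \eqref{eq:division} with \eqref{eq:q} shows that $p_1=\bar w_{m+1}/\bar\eta$.
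\end{proof}

The \emph{pivots} are formed from the vectors just constructed:
\begin{equation}\label{eq:pivots}
d_i=1+\sum_{j=1}^i p_jy_j,\qquad \dot d_i=1+\sum_{j=1}^i q_jx_j,\qquad 1\le i\le m.
\end{equation}
The next lemma takes the place of the QR factorization.

\begin{lemma}\label{lem:elim}
Let $y,p\in\mathbb{C}^m$ be any vectors with $d_i=1+\sum_{j\le i}p_jy_j\ne0$ for $1\le i\le m$.
Let $\dot L_i\in\mathfrak{L}_i$ and $R_i\in\mathfrak{R}_i$ have the parameters $-y_i$ and $p_i/d_i$, and put $X=(R_m\dot L_m)\cdots(R_1\dot L_1)$.
Then $XG(y)$ and $X^{-\top}G(p)$ are upper triangular.
\end{lemma}
\begin{proof}
In $G(y)$, the factor $\dot L_i$ removes $y_i$ from the last row.
The factor $R_i$ then adds to row $i$ a multiple of the last row, which by now has $i$ leading zeros.
Hence $XG(y)$ is upper triangular.

On $G(p)$, step $i$ acts by $R_i^{-\top}\dot L_i^{-\top}$.
Suppose that the last row before this step is $u^\top/d_{i-1}$, where $u^\top=(0,\dots,0,p_i,\dots,p_m,1)$.
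This holds for $i=1$ with $d_0=1$.
Row $i$ becomes $e_i^\top+y_iu^\top/d_{i-1}$, which has $i-1$ leading zeros.
The last row becomes
\[
\frac{u^\top}{d_{i-1}}-\frac{p_i}{d_i}\Bigl(e_i^\top+\frac{y_i\,u^\top}{d_{i-1}}\Bigr)=\frac{u^\top-p_ie_i^\top}{d_i},
\]
as required for the next step.
After step $m$ the last row is $e_{m+1}^\top/d_m$.
\end{proof}

For any nonsingular matrices $X,Y$, set
\begin{equation}\label{eq:candidate}
\widetilde F=X\widehat FY,\qquad \widetilde V=\widehat VX^{-1},\qquad \widetilde W=\widehat WX^H,
\end{equation}
and write $\widetilde F(z)=\widetilde T-z\widetilde S$.
Then $\widetilde S$ is nonsingular, $\widetilde W^H\widetilde V=I$ and $\widetilde W^H\widetilde Z\widetilde V\widetilde S=\widetilde T$.
The remaining conditions of the enlarged problem are governed by the four nonsingular matrices
\[
U_1=XG(y),\qquad U_2=Y^{-1}G(x),\qquad U_3=Y^\top G(q),\qquad U_4=X^{-\top}G(p),
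\]
because substitution gives
\begin{align}
\widetilde FU_2&=U_1B, & \widetilde F^\top U_4&=U_3\dot B,\label{eq:structure}\\
\widetilde VU_1e_1&=\tilde v/\nu, & \widetilde W\,\overline{U}_4e_1&=\tilde w/\eta.\label{eq:weights}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:T}, (a)$\Rightarrow$(b)]
Take $X$ from Lemma \ref{lem:elim}, and take $Y^\top$ from the same lemma with $(q,x)$ in place of $(y,p)$.
Thus $Y=(\dot R_1L_1)\cdots(\dot R_mL_m)$, where $\dot R_i$ and $L_i$ have the parameters $-q_i$ and $x_i/\dot d_i$.
All four matrices $U_j$ are upper triangular.
By \eqref{eq:structure} and \eqref{eq:invariance}, both $\widetilde F$ and $\widetilde F^\top$ are Hessenberg with the prescribed poles.
By \eqref{eq:weights}, the first columns of $\widetilde V$ and $\widetilde W$ are nonzero multiples of $\tilde v$ and $\tilde w$.
So \eqref{eq:candidate} solves the enlarged problem.

In terms of the pencil before normalization, this is (b) with $C=C_0\dot R_1$.
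If $f_{1,1}(\lambda)\ne0$, then $q_1=0$ and $C=C_0$.
Otherwise $C_0=I$ and $C=\dot R_1$.
\end{proof}

\subsection{Uniqueness and breakdown}\label{sec:unique}
It remains to show that a zero pivot rules out every solution.
The following lemma is the inductive step of the rational implicit Q theorem \cite{BeGu15,CaMeVa19}, stated without orthogonality.

\begin{lemma}\label{lem:flag}
Let $A$ and $B$ be Hessenberg pencils with the same pole $\xi$ in position $i$, and let $A(\xi)$ be nonsingular.
Suppose that $AN=MB$ for nonsingular constant matrices $M,N$.
If $M\mathcal{E}_i=\mathcal{E}_i$, then $N\mathcal{E}_i=\mathcal{E}_i$ and $M\mathcal{E}_{i+1}=\mathcal{E}_{i+1}$.
\end{lemma}
\begin{proof}
The matrices $A(\xi)$ and $B(\xi)$ are nonsingular and Hessenberg, with a zero entry in position $(i+1,i)$.
They therefore map $\mathcal{E}_i$ onto itself, and so does $N=A(\xi)^{-1}MB(\xi)$.
For finite $z\ne\xi$, the vector $B(z)e_i$ lies in $\mathcal{E}_{i+1}\setminus\mathcal{E}_i$.
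Its image under $M$ is $A(z)Ne_i\in\mathcal{E}_{i+1}$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:T}, (c)$\Rightarrow$(a)]
By \eqref{eq:F}, every solution of the enlarged problem has the form \eqref{eq:candidate}, with $X=\widetilde V^{-1}\widehat V$ and $Y=\widehat S^{-1}X^{-1}\widetilde S$.
By \eqref{eq:weights}, $U_1$ and $U_4$ preserve $\mathcal{E}_1$.
Apply Lemma \ref{lem:flag} to the first relation in \eqref{eq:structure}, for $i=1,\dots,m$.
It follows that $U_1$ and $U_2$ preserve every $\mathcal{E}_i$.

In the second relation, the vectors $U_3\dot B(z)e_1=\widetilde F(z)^\top U_4e_1$ span $\mathcal{E}_2$, by \eqref{eq:firstrow} for $\widetilde F$.
Since $\dot B(z)e_1\in\mathcal{E}_2$, we get $U_3\mathcal{E}_2=\mathcal{E}_2$.
Lemma \ref{lem:flag}, for $i=2,\dots,m$, then shows that $U_3$ and $U_4$ preserve $\mathcal{E}_i$ for all $i\ge2$.

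If two nonsingular matrices $M,N$ preserve $\mathcal{E}_i$, then the $i$th leading principal minor of $M^\top N$ is the product of their $i$th leading principal minors, so it is nonzero.
Now
\[
U_4^\top U_1=\begin{bmatrix}I+py^\top&p\\ y^\top&1\end{bmatrix},\qquad
U_3^\top U_2=\begin{bmatrix}I+qx^\top&q\\ x^\top&1\end{bmatrix},
\]
and for $i\le m$ these minors are $d_i$ and $\dot d_i$.
Hence $d_i\ne0$ for $i\ge1$ and $\dot d_i\ne0$ for $i\ge2$.
Finally, $\dot d_1$ equals $1$ or $\dot d_2$, because $q_1=0$ or $q_2=0$.
\end{proof}

Lemma \ref{lem:flag} also relates Section \ref{sec:hess} to the procedure of \cite{VVV}.
Two updates of the same embedded solution, both of the form in Theorem \ref{thm:H}, are linked by unitary matrices $M,N$ with $Me_1=e_1$.
By the lemma these are upper triangular, and hence diagonal.
The rotations \eqref{eq:parameters} therefore produce the same pencil as chasing does, up to unimodular scalings of its rows and columns.

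\section{Conclusion}
For distinct nodes, nonzero weights and poles different from the nodes, the update of a regular Hessenberg pencil by $2m$ plane rotations follows from the block identity \eqref{eq:border} and two QR factorizations.
Applying the identity to a tridiagonal pencil and to its transpose gives the update by eliminators, which succeeds exactly when the enlarged problem is solvable.
The closed formulas are statements in exact arithmetic.
Their behavior in floating point has not been analyzed, and they are not proposed as a replacement for the chasing algorithm in computations.

\end{document}
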